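\documentclass[twocolumn,amsmath,amssymb,aps,prr]{revtex4-2}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tcl}{\mathcal{T}_{\rm cl}}
\newcommand{\Tfb}{\mathcal{T}_{\rm fb}}

\begin{document}

\title{Sharp Limits on the Gain from Feedback in Optimal Resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
``A watched pot never boils''. A watched search, however, does finish sooner, because unpromising attempts can be abandoned early. In this paper, we determine how much sooner it can finish. We compare optimal state-dependent resetting with the best resetting triggered by a clock, uniformly over all closed targets. Resetting is to a fixed point and each attempt costs a fixed time $c$. For free diffusion in $d$ dimensions, we prove that feedback divides the mean search time by a factor that is bounded in each dimension and is at most $(\sqrt{2\pi e}+o(1))\,d$ as $d\to\infty$. For overdamped motion in any smooth convex potential, in any dimension, the factor is at most $(2\sqrt{2\pi e}+o(1))\ln N$ as $N\to\infty$, where $c>0$ and $Nc$ is the mean search time under the best clock. Both constants are optimal. In a convex landscape, feedback therefore cannot change the exponential order of the search time. For arbitrary dynamics the largest possible gain is of order $\sqrt N$, and this order is reached on a one-dimensional hill.
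\end{abstract}

\maketitle

Restarting is one of the few ways to accelerate a random process without understanding it. It was analyzed for randomized algorithms by Luby, Sinclair and Zuckerman \cite{LSZ} and for diffusive search by Evans and Majumdar \cite{EM}, and it has since spread through statistical physics (see \cite{EMS} for a review). In its standard form, the decision to restart is taken by a clock that ignores the state of the system. A controller who watches the system can do better, by discarding the attempts that start badly. To do so, the controller must measure the state, know where the target lies, and solve an optimization problem. It is natural to ask how much can be gained in return.

We consider a system $X_t\in\mathbb{R}^d$ that starts at the origin and follows the Langevin equation
\begin{equation}
dX_t=f(X_t)\,dt+dB_t\,,
\label{eq:langevin}
\end{equation}
where $B$ is a standard Brownian motion. Lengths are scaled so that the diffusion coefficient is $1/2$. The force $f$ is smooth and satisfies, for some $\lambda\geq0$,
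\begin{equation}
(f(x)-f(y))\cdot(x-y)\leq\lambda\,|x-y|^2\,.
\label{eq:lambda}
\end{equation}
The case $\lambda=0$ contains all forces $f=-\nabla V$ with $V$ smooth and convex. The target is a closed set $K$ that does not contain the origin and is hit with positive probability. We denote its first-passage time by $T$.

Each attempt begins at the origin after a preparation time $c\geq0$. It is abandoned at a stopping time $\sigma$, unless the target has been found by then. The rule $\sigma$ may use the whole observed trajectory, as well as independent randomness. By the usual renewal argument, the mean search time is
\begin{equation}
\mathcal{T}[\sigma]=\frac{c+\av{\min(\sigma,T)}}{\Prob(T\leq\sigma)}\,,
\label{eq:renewal}
\end{equation}
which we take to be infinite if the denominator vanishes. The optimal times with feedback and with a clock are
\begin{equation}
\Tfb=\inf_\sigma\mathcal{T}[\sigma]\,,\qquad \Tcl=\inf_{t>0}\mathcal{T}[t]\,,
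\end{equation}
where $t$ is deterministic. Changing the rule between attempts cannot beat $\Tfb$, since every attempt has a conditional success probability of at most its conditional mean duration divided by $\Tfb$.

Both sides of this comparison have been studied. Among rules that ignore the trajectory, deterministic ones are optimal \cite{LSZ,PR}. State-dependent resetting is a form of impulse control \cite{BL}. De Bruyne and Mori \cite{DM} cast it as a moving boundary problem, and they singled out high dimensions and first-passage functionals as open directions. For $c=0$, the time $\Tfb$ is the grade of Dumitriu, Tetali and Winkler \cite{DTW}, a variant of the Gittins index. Janson and Peres \cite{JP} computed it exactly for Brownian motion and a spherical target. More recently, state-dependent protocols have been solved in one dimension \cite{TKRR}, designed from simulated trajectories \cite{KBHR}, and used to accelerate molecular dynamics \cite{Church}. These works characterize the optimal policy or evaluate particular systems and protocols. We are not aware of an earlier bound on the benefit of feedback that holds uniformly over targets.

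In this paper, we obtain such bounds, with optimal leading constants and without solving the moving boundary problem. We define the \emph{gain} $\mathcal{G}$ and, when $c>0$, the dimensionless difficulty $N\geq1$ of the search by
\begin{equation}
\mathcal{G}=\frac{\Tcl}{\Tfb}\,,\qquad N=\frac{\Tcl}{c}\,.
\end{equation}
Throughout, we write $\kappa=\sqrt{2\pi e}\approx4.13$.

Our first result concerns free diffusion. It also covers a running reward $R\geq0$ with a price $c_0\geq0$ for each instantaneous reset, which is the long-run version of the payoff in \cite{DM}. For $0<\av{\sigma}<\infty$, the payoff per unit time is $\av{\int_0^\sigma R(X_t)\,dt-c_0}/\av{\sigma}$. We denote its supremum over all such rules by $\mathcal{J}_{\rm fb}[R]$, and its supremum over deterministic ones by $\mathcal{J}_{\rm cl}[R]$.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $f=0$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $d\geq1$, all $c\geq0$ and all targets,}
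\begin{equation}
\mathcal{G}\leq G_d:=(1+\epsilon)\,\kappa\, d+C_\epsilon\,.
\label{eq:dim}
\end{equation}
\emph{Moreover, $\mathcal{J}_{\rm fb}[R]\leq\mathcal{J}_{\rm cl}[G_dR]$ for every measurable $R\geq0$ and every $c_0\geq0$.}
\medskip

In three dimensions, no feedback policy thus beats the best clock by more than a universal factor, however small, remote or intricate the target is. For running rewards, watching the system is worth no more than multiplying the reward by $G_d$. The proof is given in Appendix \ref{app:free}.

A force can make the gain unbounded in a fixed dimension. Our second result shows that in a convex landscape it still grows very slowly.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $c>0$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $d\geq1$, all smooth forces satisfying Eq.~\eqref{eq:lambda} with $\lambda=0$, and all targets,}
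\begin{equation}
\mathcal{G}\leq(1+\epsilon)\,2\kappa\ln N+C_\epsilon\,.
\label{eq:log}
\end{equation}
\emph{For any $\lambda\geq0$, every rule with $\mathcal{T}[\sigma]<\infty$ satisfies}
\begin{equation}
\frac{\Tcl}{\mathcal{T}[\sigma]}\leq C_0\,(1+\lambda t_*)(1+\ln N)\,,
\label{eq:nonconvex}
\end{equation}
\emph{where $C_0$ is universal and $t_*=\av{T\,|\,T\leq\sigma}$ is the mean duration of a successful attempt.}
\medskip

The constants depend neither on the dimension nor on the potential. If $N$ has the Arrhenius form $e^{\Delta F/k_BT}$, Eq.~\eqref{eq:log} says that feedback gains at most a factor proportional to $\Delta F/k_BT$. It changes the prefactor but never the exponent. Equation~\eqref{eq:nonconvex} shows what is needed to do better in a nonconvex landscape: the successful attempts must themselves last much longer than $1/\lambda$. Both bounds are derived in Appendix \ref{app:force}.

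The leading constants in Eqs.~\eqref{eq:dim} and \eqref{eq:log} cannot be lowered.

\medskip
\noindent\textbf{Theorem 3.} \emph{Let $\epsilon>0$. For $f=0$ and every sufficiently large $d$, there are $c>0$ and a target made of finitely many balls with $\mathcal{G}\geq(1-\epsilon)\kappa d$. For $d=2$, there are examples with a constant force and arbitrarily large $N$ in which $\mathcal{G}\geq(1-\epsilon)2\kappa\ln N$.}
\medskip

These targets are constructed in Appendix \ref{app:sharp}. They spread their components over many scales, so that all clock periods in a wide range perform about equally well. The feedback rule that exploits them observes a single coordinate.

Finally, one may drop all assumptions on the dynamics. Equation~\eqref{eq:renewal} makes sense for any process whose completion time $T$ is a stopping time, and an elementary argument gives the following (see Appendix \ref{app:general}).

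\medskip
\noindent\textbf{Theorem 4.} \emph{For any such process with $c>0$ and $N<\infty$,}
\begin{equation}
\mathcal{G}\leq\tfrac12\left(1+\sqrt{1+2N}\right)\,.
\label{eq:sqrt}
\end{equation}
\emph{There are one-dimensional potentials with $\lambda=1$, and targets with $N\to\infty$, for which $\mathcal{G}\geq(1/8-o(1))\sqrt N$.}
\medskip

Feedback can therefore at best halve the exponent, and Eq.~\eqref{eq:log} fails without convexity.

The mechanism behind Theorems 1--3 has a simple heuristic description. At early times, the attempts that will succeed around time $t$ differ from typical attempts by a drift of some size $a$. For free diffusion $a^2\approx d/t$, while in a convex landscape $a^2\lesssim2\ln N/t$, since a stronger drift would be too improbable. Detecting the drift takes a time of order $1/a^2$, so that feedback saves a factor of order $a^2t$. The difficulty is that a single test can select for all values of $t$ at once, and the number of relevant scales is unlimited. We control their sum with a martingale inequality, proved in Appendix \ref{app:mart}. Its extremal rule abandons an attempt when one coordinate falls below $\sqrt s$ at age $s$. This curve follows the inflection point of the Gaussian propagator, which is the source of $\kappa$. The same Gaussian value produces the factor $\sqrt{2\pi e}$ in the critical reward of \cite{DM}.

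Several ingredients of the proofs have precedents. Square-root boundaries are classical extremizers in stopping problems \cite{Shepp,Davis}. Bounding each scale by a kernel and then integrating over scales is in the spirit of the solution of Paley's problem for subharmonic functions \cite{Dahlberg}. We also use a gradient estimate of Hamilton--Wang type \cite{Hamilton,Wang}, Chung's last-exit formula \cite{Chung}, and Daniels' method of images \cite{Daniels}.

In sum, the largest gain that feedback can bring to a search with resetting is linear in $d$ for free diffusion, logarithmic in $N$ for convex landscapes, and of order $\sqrt N$ in general. The same orders hold against optimal Poissonian resetting, which is within a factor $e$ of the best clock (see Appendix \ref{app:general}). We have not optimized the additive constants $C_\epsilon$, and our proofs make them large. The exact worst-case gain in two and three dimensions thus remains open. Our results also assume a fixed resetting point, a fixed cost and no deadline. It would be interesting to find the corresponding limits for finite horizons and for costs that depend on the distance traveled.

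\onecolumngrid
\appendix

\section{A martingale inequality}
\label{app:mart}

In this appendix, we prove the two lemmas on which Theorems 1 and 2 rest. Here and in Appendices \ref{app:free} and \ref{app:force}, we fix $\delta\in(0,1/2)$ and set $M=e^{1/\delta}$. The letter $C$ denotes constants that depend only on $\delta$. We write $p_s$ for the centered Gaussian density with variance $s$ per coordinate, and $[L]$ for the quadratic variation of $L$.

\medskip
\noindent\textbf{Lemma 1.} \emph{There is a nondecreasing function $k\geq0$ on $[0,\infty)$, with
\begin{equation}
\int_0^\infty\frac{k(s)}{s^2}\,ds\leq\kappa\,,
\label{eq:kint}
\end{equation}
that has the following property. Let $L$ be a positive continuous martingale with $L_0=1$, and let $\rho$ be a finite stopping time. Suppose that up to time $\rho$ the martingale is bounded by a constant and $d[L]_s\leq a^2L_s^2\,ds$, where $a>0$. Then, for every event $S$,}
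\begin{equation}
\av{L_\rho\mathbf{1}_S}\leq(1+\delta)\av{k(a^2\rho)}+C\,\Prob(S)\,.
\label{eq:mart}
\end{equation}

\noindent\emph{Proof.} By rescaling time, we may take $a=1$. Let $W$ be a standard one-dimensional Brownian motion and define, for $s>0$,
\begin{equation}
h(x,s)=\Prob\left(x+W_v+v>\sqrt{s+v}\ \text{ for all }v\geq0\right).
\end{equation}
This function is nondecreasing in $x$ and vanishes for $x\leq\sqrt s$. It solves $\partial_sh+\partial_xh+\frac12\partial_x^2h=0$ for $x>\sqrt s$. It is continuous at the boundary, because Brownian motion crosses a smooth curve as soon as it touches it. By the Schauder estimates, $h$ is smooth up to the boundary, with derivatives that are bounded locally uniformly in $s>0$.

The function $g=e^{x-s/2}h$ solves $\partial_sg+\frac12\partial_x^2g=0$ in the same region. We set
\begin{equation}
U(x,s)=\int_{-\infty}^xg(y,s)\,dy\,,\qquad q(s)=\tfrac12\,\partial_xg(\sqrt s+,s)\geq0\,,\qquad k(s)=\int_0^sq(v)\,dv\,.
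\end{equation}
Then $U$ is continuously differentiable, it vanishes for $x\leq\sqrt s$, and $0\leq U\leq e^{x-s/2}$. Integrating the equation for $g$ gives
\begin{equation}
\partial_sU+\tfrac12\partial_x^2U=q(s)\,,\qquad x>\sqrt s\,.
\label{eq:U}
\end{equation}

We first prove Eq.~\eqref{eq:kint}. The function $w=\partial_x^2p_s(x)=(x^2-s)p_s(x)/s^2$ solves the heat equation and is positive for $x>\sqrt s$. Its integral over this half-line is $-p_s'(\sqrt s)=1/(\kappa s)$. Let $I(s)=\int_{\sqrt s}^\infty Uw\,dx$. We integrate by parts twice, using $U=\partial_xU=0$ at $x=\sqrt s$ and the Gaussian decay of $w$. With Eq.~\eqref{eq:U}, this yields
\begin{equation}
I'(s)=\frac{q(s)}{\kappa s}\,,\qquad\text{while}\qquad 0\leq I(s)\leq\int_{\mathbb R}\frac{x^2}{s^2}\,p_s(x-s)\,dx=1+\frac1s\,.
\end{equation}
Hence $\int_0^\infty q(s)\,ds/s\leq\kappa$. This shows that $k$ is finite, and it is Eq.~\eqref{eq:kint} after exchanging the order of integration.

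We now define $H(L,s)=U(\ln L+s/2,s)$. Since $\partial_LH=h(\ln L+s/2,s)$, the function $H$ is convex in $L$ and $0\leq\partial_LH\leq1$. By Eq.~\eqref{eq:U}, the quantity $\partial_sH+\frac12L^2\partial_L^2H$ equals $q(s)$ for $L>e^{\sqrt s-s/2}$, and it vanishes below this curve. Convexity and $d[L]_s\leq L_s^2ds$ then imply that the drift of $H(L_s,s)$ is at most $q(s)$. To justify It\^o's formula across the curve, one averages $H(Le^{-y},s)$ against a smooth density on $0\leq y\leq\eta$. This preserves convexity and the differential inequality, and one lets $\eta\to0$. For $0<s_0\leq4$, we obtain
\begin{equation}
\av{H(L_\rho,\rho)\mathbf{1}_{\rho>s_0}}\leq\av{H(L_{s_0},s_0)\mathbf{1}_{\rho>s_0}}+\av{k(\rho)}
\leq\av{(L_{\min(s_0,\rho)}-1)^+}+\av{k(\rho)}\,.
\end{equation}
The second inequality holds because $e^{\sqrt{s_0}-s_0/2}\geq1$. Letting $s_0\to0$ gives $\av{H(L_\rho,\rho)\mathbf{1}_{\rho>0}}\leq\av{k(\rho)}$.

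It remains to compare $H$ with $L$. Using $\sqrt u\leq(1+u)/2$, we find for $L\geq\sqrt e$
\begin{equation}
\partial_LH\geq\Prob\left(\ln L-\tfrac12+W_v+\tfrac v2>0\ \text{ for all }v\geq0\right)=1-\frac{\sqrt e}{L}\,.
\end{equation}
Therefore $L\leq(1+\delta)H(L,s)+C$ for all $L>0$ and $s>0$, with $C=\sqrt e\,(1+\delta)/\delta$. Since also $L_0=1\leq C$, Eq.~\eqref{eq:mart} follows. \hfill$\square$

\medskip
The second lemma sums this estimate over scales.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $m,\tau>0$ and let $\sigma\geq0$ have a finite mean. There is $t_0\in[\tau,M\tau]$ such that the following holds with $t_n=M^nt_0$. If $\theta'>0$ and each $\pi_n$ is a positive measure on $[t_n,t_{n+1}]$ with $\pi_n([t_n,t])\leq\theta't$ for all $t$ in this interval, then}
\begin{equation}
\sum_{n\geq0}\int\av{k(m\sigma/t)}\,\pi_n(dt)\leq(1+\delta)\,\kappa\,m\,\theta'\av{\sigma}\,.
\end{equation}

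\noindent\emph{Proof.} The function $\phi(t)=\av{k(m\sigma/t)}$ is nonincreasing, and Eq.~\eqref{eq:kint} gives $\int_0^\infty\phi\,dt\leq\kappa m\av{\sigma}$. By monotonicity,
\begin{equation}
\int\phi\,d\pi_n\leq\theta'\left[t_n\phi(t_n)+\int_{t_n}^{t_{n+1}}\phi\,dt\right].
\end{equation}
Take $t_0=\tau M^\xi$. The average of $\sum_nt_n\phi(t_n)$ over $\xi\in[0,1]$ is $(\ln M)^{-1}\int_\tau^\infty\phi\,dt$. Some value of $\xi$ therefore makes this sum at most $\delta\int_0^\infty\phi\,dt$. \hfill$\square$

\section{Free diffusion}
\label{app:free}

In this appendix, we prove Theorem 1. Let the score $A_t$ be either $\mathbf{1}_{T\leq t}$ or $\int_0^tR(X_s)\,ds$. We show that, for any $\theta>0$, any $c\geq0$ and any stopping time $\sigma$ with a finite mean,
\begin{equation}
\av{A_t}\leq\theta(c+t)\ \text{ for all }t\geq0\qquad\Longrightarrow\qquad\av{A_\sigma}\leq G_d\,\theta\,(c+\av{\sigma})\,.
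\label{eq:master}
\end{equation}
This implies both claims. For the search problem, the hypothesis holds with $\theta=1/\Tcl$, and we apply the conclusion to $\min(\sigma,T)$. For the reward problem, note that $\mathcal{J}_{\rm cl}\geq0$ and take any finite $\mathcal{J}>\mathcal{J}_{\rm cl}[G_dR]$. The hypothesis then holds with $\theta=\mathcal{J}/G_d$ and $c=c_0/\mathcal{J}$. The conclusion reads $\av{A_\sigma}-c_0\leq\mathcal{J}\av{\sigma}$.

In proving Eq.~\eqref{eq:master}, we may assume $c>0$, since the case $c=0$ follows by letting $c\downarrow0$. Let $\chi^2$ be a chi-squared variable with $d-2$ degrees of freedom. We choose $d_0\geq3$, depending only on $\delta$, such that
\begin{equation}
\Prob\left(\chi^2\geq\frac{d}{1+\delta}\right)\geq\frac1{1+\delta}\qquad\text{for all }d\geq d_0\,.
\label{eq:d0}
\end{equation}
If $d<d_0$, we add independent coordinates on which the score does not depend. We may thus assume $d\geq d_0$, at the price of a larger $C_\epsilon$.

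Let $\Gamma(y)=\int_0^\infty p_s(y)\,ds\propto|y|^{2-d}$ be the Green's function. As a function of $s$, the ratio $p_s(y)/\Gamma(y)$ is the density of $|y|^2/\chi^2$. We therefore attach the time $t(y)=|y|^2/d$ to the point $y$. We take the times $t_n$ from Lemma 2, with $\tau=c/\delta$ and $m=d/(1-\delta)^2$, and we split space into
\begin{equation}
S_{-1}=\{y:t(y)\leq t_0\}\,,\qquad S_n=\{y:t_n\leq t(y)\leq t_{n+1}\}\,,\quad n\geq0\,.
\end{equation}

For the reward problem, let $\mu_n(dy)=R(y)\mathbf{1}_{S_n}(y)\,dy$. For the search problem, let $\mu_n$ be the equilibrium measure of the compact set $K\cap S_n$. We recall Chung's formula \cite{Chung,PS}. If $\mu$ is the equilibrium measure of a compact set and $\zeta$ is the last time at which Brownian motion started from $x$ visits this set, with $\zeta=0$ if there is no visit, then
\begin{equation}
\Prob_x(\zeta\in ds,\,X_\zeta\in dy)=p_s(y-x)\,\mu(dy)\,ds\,,\qquad s>0\,.
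\label{eq:chung}
\end{equation}
In both problems, the potential $u_n(x)=\int\Gamma(y-x)\,\mu_n(dy)$ is the mean score that an unstopped path from $x$ would collect in $S_n$ alone. In both problems we also have
\begin{equation}
\int_0^tds\int p_s(y)\,\mu_n(dy)\leq\av{A_t}\leq\theta(c+t)\,.
\label{eq:occ}
\end{equation}
For the search problem, this holds because a last visit before $t$ requires $T\leq t$. Set $\pi_n(dy)=\Gamma(y)\mu_n(dy)$. We apply Eq.~\eqref{eq:occ} at time $(1+\delta)t$ and use Eq.~\eqref{eq:d0}, which gives
\begin{equation}
\pi_n\{y:t(y)\leq t\}\leq(1+\delta)\,\theta\,[c+(1+\delta)t]\leq\theta't\,,\qquad t\geq t_0\,,\qquad\theta'=(1+\delta)(1+2\delta)\theta\,.
\label{eq:pin}
\end{equation}
In particular, the mean score collected in $S_{-1}$ is at most $u_{-1}(0)\leq\theta't_0\leq C\theta c$.

For $n\geq0$, let $\tau_n$ be the exit time from the ball of radius $\delta\sqrt{d\,t_n}$ around the origin. For $y\in S_n$, the process $L^y_s=\Gamma(y-X_s)/\Gamma(y)$ stopped at $\tau_n$ is a bounded martingale, and until that time
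\begin{equation}
\frac{1}{(L^y_s)^2}\frac{d[L^y]_s}{ds}=\frac{(d-2)^2}{|y-X_s|^2}\leq\frac{d^2}{(1-\delta)^2|y|^2}=\frac{m}{t(y)}\,.
\end{equation}
Nothing is collected in $S_n$ up to time $\sigma$ unless $\tau_n<\sigma$. We use the strong Markov property at $\tau_n$, and then Lemma 1 with $\rho=\min(\sigma,\tau_n)$. The mean score collected in $S_n$ up to time $\sigma$ is thus at most
\begin{equation}
\av{u_n(X_{\tau_n})\mathbf{1}_{\tau_n<\sigma}}=\int\av{L^y_\rho\mathbf{1}_{\tau_n<\sigma}}\pi_n(dy)
\leq(1+\delta)\int\av{k\!\left(\frac{m\sigma}{t(y)}\right)}\pi_n(dy)+C\theta\,t_n\,\Prob(\tau_n<\sigma)\,.
\end{equation}
We sum the first terms by Lemma 2 and Eq.~\eqref{eq:pin}. For the second terms, the geometric growth of $t_n$ and Doob's inequality give
\begin{equation}
\sum_{n\geq0}t_n\,\Prob(\tau_n<\sigma)\leq\frac{2}{\delta^2d}\av{\sup_{s\leq\sigma}|X_s|^2}\leq\frac{8}{\delta^2}\av{\sigma}\,.
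\end{equation}
Altogether,
\begin{equation}
\av{A_\sigma}\leq\frac{(1+\delta)^3(1+2\delta)}{(1-\delta)^2}\,\kappa\,d\,\theta\av{\sigma}+C\theta\,(c+\av{\sigma})\,.
\end{equation}
Choosing $\delta$ small in terms of $\epsilon$ proves Eq.~\eqref{eq:master}. \hfill$\square$

\section{Diffusion in a force field}
\label{app:force}

In this appendix, we prove Theorem 2. We need a known gradient estimate \cite{Hamilton,Wang}, for which we include the short coupling proof of \cite{ATW}.

\medskip
\noindent\textbf{Lemma 3.} \emph{Assume Eq.~\eqref{eq:lambda}. Let $F$ be measurable with $e^{-\ell}\leq F\leq1$, where $\ell>0$. Let $t>0$ and $u(x)=\av{F(X_t)\,|\,X_0=x}$. Then $|\nabla\ln u|^2\leq2\ell\,(1+2\lambda t)/t$.}

\medskip
\noindent\emph{Proof.} Equation~\eqref{eq:lambda} excludes explosion, and $u$ is smooth by parabolic regularity. Let $r=|x-y|>0$ and $\gamma=\int_0^te^{-2\lambda s}ds$, so that $\gamma\geq t/(1+2\lambda t)$. We start $X$ from $x$ and a second process $Y$ from $y$, with the same noise. Until they meet, $Y$ receives an additional drift of size $re^{-\lambda s}/\gamma$ directed toward $X$. By Eq.~\eqref{eq:lambda},
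\begin{equation}
e^{-\lambda s}|X_s-Y_s|\leq r-\frac r\gamma\int_0^se^{-2\lambda v}\,dv
\end{equation}
before the meeting. Hence they meet by time $t$, and from then on we let $Y=X$.

The squared additional drift has time integral at most $r^2/\gamma$. By Girsanov's theorem, $u(y)=\av{ZF(X_t)}$, where the density $Z$ satisfies $\av{Z^\alpha}\leq e^{\alpha(\alpha-1)r^2/2\gamma}$ for $\alpha>1$. H\"older's inequality and $F\leq1$ give $u(y)\leq e^{\alpha r^2/2\gamma}u(x)^{1-1/\alpha}$. Consequently,
\begin{equation}
\ln u(y)-\ln u(x)\leq\frac{\alpha r^2}{2\gamma}+\frac{\ell}{\alpha}\,.
\end{equation}
For small $r$, we may choose $\alpha=\sqrt{2\gamma\ell}/r$. The right-hand side then equals $r\sqrt{2\ell/\gamma}$. \hfill$\square$

\medskip
Let $\theta=1/\Tcl$, so that $\Prob(T\leq t)\leq\theta(c+t)$ and $\theta c=1/N$. Let $\sigma$ have a finite mean. We fix a time $t_{\max}>0$, which may be infinite if $\lambda=0$, in which case $\lambda t_{\max}=0$. A \emph{visit} means a time $s\leq t_{\max}$ at which the unstopped path lies in $K$. We take the times $t_n$ from Lemma 2, with
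\begin{equation}
\tau=\frac{c}{\delta^2}\,,\qquad m=\frac{2(1+2\lambda t_{\max})\ln(3N)}{1-\delta}\,.
\end{equation}
Early arrivals have probability $\Prob(T\leq t_0)\leq C\theta c$.

We now fix a window $(t_n,t_{n+1}]$ and cut it into intervals $(s_j,s_{j+1}]$ of equal length $\Delta\in[\delta t_n/2,\delta t_n]$. Let $E_j$ be the event that there is a visit in $(s_j,s_{j+1}]$ and none in $(s_{j+1},t_{n+1}]$. We discard the indices with $s_j\geq t_{\max}$, for which $E_j$ is empty. These events are disjoint, and their union is the event that the window contains a visit. The reason for sorting by the last visit is that $E_j$ depends only on the path after time $s_j$.

For $s<s_j$, define
\begin{equation}
u_j(x,s)=\eta+\Prob(E_j\,|\,X_s=x)\,,\qquad\eta=\delta\theta\Delta\geq\frac1{2N}\,,\qquad\omega_j=u_j(0,0)\,.
\end{equation}
By disjointness, $\sum_{i\leq j}\Prob(E_i)\leq\Prob(T\leq s_{j+1})\leq(1+2\delta)\theta s_j$. Therefore
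\begin{equation}
\sum_{i\leq j}\omega_i\leq(1+2\delta)\theta s_j+\delta\theta\,(s_{j+1}-t_n)\leq\theta's_j\,,\qquad\theta'=(1+3\delta)\theta\,.
\label{eq:omega}
\end{equation}
The measure $\pi_n$ that puts mass $\omega_j$ at $s_j$ thus satisfies the hypothesis of Lemma 2.

The process $L^j_s=u_j(X_s,s)/\omega_j$ is a bounded positive martingale with $L^j_0=1$. We apply Lemma 3 to
\begin{equation}
F(x)=\frac{\eta+\Prob(E_j\,|\,X_{s_j}=x)}{1+\eta}\,,
\end{equation}
which takes values in $[1/(3N),1]$. For $s\leq\delta t_n$ we have $(1-\delta)s_j\leq s_j-s\leq t_{\max}$, and hence
\begin{equation}
\frac{1}{(L^j_s)^2}\frac{d[L^j]_s}{ds}=|\nabla\ln u_j(X_s,s)|^2\leq\frac{m}{s_j}\,.
\end{equation}

An attempt that succeeds in this window must have $\sigma>\delta t_n$. We use the Markov property at time $\delta t_n$, and then Lemma 1 with $\rho=\min(\sigma,\delta t_n)$, to obtain
\begin{align}
\Prob\left(t_n<T\leq\min(t_{n+1},\sigma,t_{\max})\right)&\leq\sum_j\Prob(E_j,\ \sigma>\delta t_n)\leq\sum_j\omega_j\av{L^j_\rho\mathbf{1}_{\sigma>\delta t_n}}\nonumber\\
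&\leq(1+\delta)\sum_j\omega_j\av{k(m\sigma/s_j)}+C\theta\,t_n\,\Prob(\sigma>\delta t_n)\,.
\end{align}
We sum over $n$, using Lemma 2 and the bound $\sum_nt_n\mathbf{1}_{\sigma>\delta t_n}\leq2\sigma/\delta$. The result is
\begin{equation}
\Prob\left(T\leq\min(\sigma,t_{\max})\right)\leq(1+\delta)^2(1+3\delta)\,\kappa\,m\,\theta\av{\sigma}+C\theta\,(c+\av{\sigma})\,.
\label{eq:final}
\end{equation}

We apply Eq.~\eqref{eq:final} with $\min(\sigma,T)$ in place of $\sigma$. For $\lambda=0$, taking $t_{\max}=\infty$ and $\delta$ small gives Eq.~\eqref{eq:log}. For general $\lambda$, we take $\delta=1/4$ and $t_{\max}=2t_*$. By Markov's inequality, the left-hand side of Eq.~\eqref{eq:final} is then at least $\Prob(T\leq\sigma)/2$, which gives Eq.~\eqref{eq:nonconvex}. \hfill$\square$

\section{Targets that attain the bounds}
\label{app:sharp}

In this appendix, we prove Theorem 3. Both examples use the same resetting rule, which depends only on the first coordinate $W$ of the process. In both examples, $W$ is a standard Brownian motion.

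For $0\leq\beta<1$, let $\sigma_\beta$ be the first time at which $W_s\leq b(s)$, where
\begin{equation}
b(s)=-1+\beta s+s\,\mathrm{arccosh}\!\left(e^{1/2s}\right),\qquad b(0+)=-\tfrac12\,.
\end{equation}
This boundary is solvable by images \cite{Daniels}. For $x>b(s)$,
\begin{equation}
\Psi(x,s):=\Prob(\sigma_\beta>s\,|\,W_s=x)=\frac{p_s(x)-2e^\beta p_s(x+1)+e^{2\beta}p_s(x+2)}{p_s(x)}\,,
\label{eq:images}
\end{equation}
and $\Psi=0$ otherwise. To check this, note that the right-hand side equals $1-2e^{1/2s}e^{-z}+e^{-2z}$, with $z=(x+1)/s-\beta$. It increases from $0$ to $1$ as $x$ increases from $b(s)$. Evaluated at $(W_s,s)$, it is a martingale in reversed time that tends to $1$ as $s\to0$. Optional stopping in reversed time gives Eq.~\eqref{eq:images}.

If $s\to\infty$ and $x/s\to v^{-1/2}$ with $0<v<\beta^{-2}$, then
\begin{equation}
\Psi(x,s)\to Q(v):=\left(1-e^{\beta-1/\sqrt v}\right)^2\,.
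\label{eq:Q}
\end{equation}
For any $\eta\in(0,1)$, we have $Q(v)\geq(1-\eta)^4/v$ on the interval $\eta^{-2}\leq v\leq\eta^2\beta^{-2}$. Hence $\int_0^{\beta^{-2}}Q\,dv\geq(1-o(1))\ln\beta^{-2}$ as $\beta\to0$.

We next bound the mean of $\sigma_\beta$. For $\beta=0$, the numerator in Eq.~\eqref{eq:images} equals $\int_{-1}^1(1-|y|)\,p_s''(x+1+y)\,dy$. Integrating over $x>b(s)$ gives $\Prob(\sigma_0>s)\leq\max_x|p_s'(x)|=1/(\kappa s)$. Since $b>-1$, the Cameron--Martin formula yields
\begin{equation}
\Prob(\sigma_\beta>s)=\av{e^{-\beta W_s-\beta^2s/2}\mathbf{1}_{\sigma_0>s}}\leq\frac{e^{\beta-\beta^2s/2}}{\kappa s}\,,
\qquad\text{so that}\qquad\av{\sigma_\beta}\leq(1+o(1))\frac{\ln\beta^{-2}}{\kappa}\,.
\end{equation}

Let $\epsilon\in(0,1)$. By these two estimates and a Riemann sum, we can fix $\beta>0$ and points $0=v_0<v_1<\dots<v_J<\beta^{-2}$ such that
\begin{equation}
\sum_{j=1}^Jw_jQ(v_j)\geq(1-\epsilon)\,\kappa\av{\sigma_\beta}\,,\qquad w_j=v_j-v_{j-1}\,.
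\label{eq:riemann}
\end{equation}
We also fix $c=\epsilon\av{\sigma_\beta}$. If $\Prob(T\leq t)\leq\theta'(c+t)$ for all $t$, then Eq.~\eqref{eq:renewal} gives $\Tcl\geq\Prob(T=\infty)/\theta'$. In that case,
\begin{equation}
\mathcal{G}\geq\frac{\Prob(T=\infty)\,\Prob(T\leq\sigma_\beta)}{(1+\epsilon)\,\theta'\av{\sigma_\beta}}\,.
\label{eq:lower}
\end{equation}

\emph{Free diffusion.} Let $K$ be the union of $J$ closed balls, centered on the first axis at the distances $d\sqrt{v_j}$. We choose their radii so that the $j$-th ball is hit with probability $\theta d\,w_j$. We let $\theta\to0$ at fixed large $d$, so that the radii vanish. By the strong Markov property, the probability of hitting two different balls is $O(\theta^2)$.

Let $\zeta_j$ be the time of the last visit to the $j$-th ball. By Eq.~\eqref{eq:chung}, its law conditional on a visit converges to that of $Z_j=d^2v_j/\chi^2$. Given the time and place of the last visit, the earlier path is a Brownian bridge \cite{FPY}. Therefore
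\begin{equation}
\liminf_{\theta\to0}\frac{\Prob(T\leq\sigma_\beta)}{\theta}\geq\lim_{\theta\to0}\frac1\theta\sum_j\Prob(0<\zeta_j<\sigma_\beta)=d\sum_jw_j\av{\Psi(d\sqrt{v_j},Z_j)}\,.
\end{equation}
As $d\to\infty$, the ratio $Z_j/(d\,v_j)$ tends to $1$ in probability. By Eq.~\eqref{eq:Q}, the last average then tends to $Q(v_j)$.

We turn to the clock. After hitting a ball, the path makes its last visit to it within a time $c/2$, with a probability that tends to $1$ as $\theta\to0$. Hence, uniformly in $t$,
\begin{equation}
\frac{\Prob(T\leq t)}{\theta}\leq d\sum_jw_j\,\Prob(Z_j\leq t+c/2)+o(1)\,.
\end{equation}
The probability that $Z_j\leq(1-\epsilon)d\,v_j$ is exponentially small in $d$, and $\sum_{i\leq j}w_i=v_j$. For large $d$, the sum on the right-hand side, including its factor $d$, is thus at most $(t+c/2)/(1-\epsilon)+c/4$. For small $\theta$, we may therefore use $\theta'=\theta/(1-\epsilon)$ in Eq.~\eqref{eq:lower}. Since $\Prob(T=\infty)\to1$, Eq.~\eqref{eq:riemann} gives $\mathcal{G}\geq(1-\epsilon)^3\kappa d/(1+\epsilon)$ for all large $d$ and sufficiently small $\theta$.

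\emph{Constant force.} Let $d=2$ and $f=(0,\nu)$. For small $\theta$, set $\ell=\ln(1/\theta)$ and $t_j=2\ell v_j$. We define $x_j$ and the target by
\begin{equation}
\Prob(W_{t_j}\geq x_j)=\theta\,(t_j-t_{j-1})=2\ell\theta\,w_j\,,\qquad K=\bigcup_{j=1}^J\,[x_j,\infty)\times\{\nu t_j\}\,.
\end{equation}
As $\nu\to\infty$ at fixed $\theta$, all crossings of the level $\nu t_j$ by the second coordinate occur at times that converge to $t_j$. Hence $T$ converges almost surely to $T'=\min\{t_j:W_{t_j}\geq x_j\}$, where the minimum of the empty set is infinite. Moreover, $T=\infty$ eventually when $T'=\infty$. By construction, $\Prob(T'\leq t)\leq\theta t$. For large $\nu$, we thus have for all $t$
\begin{equation}
\Prob(T\leq t)\leq\Prob(T'\leq t+c/2)+\Prob(T<T'-c/2)\leq\theta(c+t)\,.
\end{equation}

We now let $\theta\to0$, always taking $\nu$ large enough. Then $\Prob(T=\infty)\to1$, and comparison with the clock $t=t_1+1$ shows that $\Tcl=(1+o(1))/\theta$. In particular, $\ln N\sim\ell$. The Gaussian tail gives $x_j\sim\sqrt{2\ell t_j}$, so that $x_j/t_j\to v_j^{-1/2}$.

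For $i<j$, the variables $W_{t_i}$ and $W_{t_j}$ have a fixed correlation $\varrho=\sqrt{v_i/v_j}<1$. A tail bound on the sum of the two standardized variables gives
\begin{equation}
\Prob(W_{t_i}\geq x_i,\,W_{t_j}\geq x_j)\leq\theta^{2/(1+\varrho)+o(1)}=o(\theta)\,.
\end{equation}
By inclusion--exclusion, the monotonicity of $\Psi$, and Eq.~\eqref{eq:Q},
\begin{equation}
\Prob(T'<\sigma_\beta)\geq\sum_j2\ell\theta\,w_j\,\Psi(x_j,t_j)-o(\theta)=(1-o(1))\,2\ell\theta\sum_jw_jQ(v_j)\,.
\end{equation}
By Fatou's lemma, the same lower bound holds for $\Prob(T\leq\sigma_\beta)$ when $\nu$ is large. Equations~\eqref{eq:riemann} and \eqref{eq:lower} then give $\mathcal{G}\geq(1-\epsilon-o(1))\,2\kappa\ln N/(1+\epsilon)$. Since $\epsilon$ is arbitrary in both constructions, Theorem 3 follows. \hfill$\square$

\section{Arbitrary dynamics and Poissonian resetting}
\label{app:general}

In this appendix, we prove Theorem 4 and compare the best clock with Poissonian resetting. We measure time in units of $c$, so that $\Prob(T\leq t)\leq(1+t)/N$. Consider a rule with a finite mean search time and with success probability $p=\Prob(T\leq\sigma)$. Then
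\begin{equation}
\av{\min(\sigma,T)}\geq\int_0^\infty\Prob(t<T\leq\sigma)\,dt\geq\int_0^\infty\left(p-\frac{1+t}{N}\right)^+dt=\frac{[(Np-1)^+]^2}{2N}\,.
\end{equation}
If $Np\leq1$, then $\mathcal{T}[\sigma]\geq1/p\geq N\geq\sqrt{1+2N}-1$. Otherwise,
\begin{equation}
\mathcal{T}[\sigma]\geq\frac1p\left(1+\frac1{2N}\right)+\frac{Np}{2}-1\geq\sqrt{1+2N}-1\,.
\end{equation}
Dividing $N$ by this lower bound gives Eq.~\eqref{eq:sqrt}.

For the example, take $d=1$, $c=1$ and the hill $V(x)=-\ln\cosh(x-h)$, with $h$ large. The force $f(x)=\tanh(x-h)$ satisfies Eq.~\eqref{eq:lambda} with $\lambda=1$. With respect to Brownian motion, this process has the density \cite{Benes}
\begin{equation}
e^{-t/2}\,\frac{\cosh(X_t-h)}{\cosh h}=p\,e^{X_t-t/2}+(1-p)\,e^{-X_t-t/2}\,,\qquad p=\frac{1}{1+e^{2h}}\,.
\end{equation}
It is therefore a Brownian motion with drift $+1$ with probability $p$, and with drift $-1$ otherwise. Let $K=[1/p,\infty)$.

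The rule that resets at $x=-1$ succeeds with probability at least $(1-e^{-2})p$, and it has $\av{\min(\sigma,T)}\leq(1-p)+p\cdot(1/p)\leq2$. Thus $\Tfb\leq4/p$. On the other hand, $\Prob(T<\infty)\leq p+e^{-2/p}\leq2p$, and $|f|\leq1$ gives $\Prob(T\leq1/2p)\leq e^{-1/4p}$. Considering separately the clocks shorter and longer than $1/2p$, we find
\begin{equation}
N\geq\min\left(e^{1/4p},\ \frac{1-2p}{4p^2}\right)=\frac{1-o(1)}{4p^2}\,.
\end{equation}
Hence $\mathcal{G}\geq Np/4\geq(1/8-o(1))\sqrt N$ as $h\to\infty$. \hfill$\square$

Finally, let $\xi$ be an independent exponential time with mean $t$. Then $\Prob(T\leq\xi)=\av{e^{-T/t}}\geq e^{-1}\Prob(T\leq t)$, and $\av{\min(\xi,T)}=t\av{1-e^{-T/t}}\leq\av{\min(t,T)}$. Consequently $\mathcal{T}[\xi]\leq e\,\mathcal{T}[t]$, so that the optimal Poissonian search time lies between $\Tcl$ and $e\,\Tcl$.

\begin{thebibliography}{99}
\bibitem{LSZ} M. Luby, A. Sinclair, and D. Zuckerman, Inf. Process. Lett. \textbf{47}, 173 (1993).
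\bibitem{EM} M. R. Evans and S. N. Majumdar, Phys. Rev. Lett. \textbf{106}, 160601 (2011).
\bibitem{EMS} M. R. Evans, S. N. Majumdar, and G. Schehr, J. Phys. A \textbf{53}, 193001 (2020).
\bibitem{PR} A. Pal and S. Reuveni, Phys. Rev. Lett. \textbf{118}, 030603 (2017).
\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities} (Gauthier-Villars, Paris, 1984).
\bibitem{DM} B. De Bruyne and F. Mori, Phys. Rev. Research \textbf{5}, 013122 (2023); arXiv:2112.11416.
\bibitem{DTW} I. Dumitriu, P. Tetali, and P. Winkler, SIAM J. Discrete Math. \textbf{16}, 604 (2003).
\bibitem{JP} S. Janson and Y. Peres, \emph{Hitting times for random walks with restarts}, arXiv:1005.4275.
\bibitem{TKRR} O. Tal-Friedman, T. D. Keidar, S. Reuveni, and Y. Roichman, \emph{Smart resetting: an energy-efficient strategy for stochastic search processes}, arXiv:2409.10108.
\bibitem{KBHR} T. D. Keidar, O. Blumer, B. Hirshberg, and S. Reuveni, \emph{Adaptive resetting for informed search strategies and the design of non-equilibrium steady-states}, Nat. Commun. (2025).
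\bibitem{Church} J. R. Church, O. Blumer, T. D. Keidar, L. Ploutno, S. Reuveni, and B. Hirshberg, \emph{Accelerating molecular dynamics through informed resetting}, J. Chem. Theory Comput. (2025).
\bibitem{Shepp} L. A. Shepp, Ann. Math. Statist. \textbf{38}, 1912 (1967).
\bibitem{Davis} B. Davis, Duke Math. J. \textbf{43}, 697 (1976).
\bibitem{Dahlberg} B. Dahlberg, Ark. Mat. \textbf{10}, 293 (1972).
\bibitem{Hamilton} R. S. Hamilton, Comm. Anal. Geom. \textbf{1}, 113 (1993).
\bibitem{Wang} F.-Y. Wang, Probab. Theory Relat. Fields \textbf{109}, 417 (1997).
\bibitem{Chung} K. L. Chung, Ann. Inst. Fourier \textbf{23}, 313 (1973).
\bibitem{Daniels} H. E. Daniels, Ann. Statist. \textbf{10}, 394 (1982).
\bibitem{PS} S. C. Port and C. J. Stone, \emph{Brownian Motion and Classical Potential Theory} (Academic Press, New York, 1978).
\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang, Bull. Sci. Math. \textbf{130}, 223 (2006).
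\bibitem{FPY} P. Fitzsimmons, J. Pitman, and M. Yor, \emph{Markovian bridges: construction, Palm interpretation, and splicing}, in \emph{Seminar on Stochastic Processes, 1992} (Birkh\"auser, Boston, 1993).
\bibitem{Benes} V. E. Bene\v{s}, Stochastics \textbf{5}, 65 (1981).
\end{thebibliography}

\end{document}
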